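# Overstating the Lipschitz Constant Improves the Rate of Boundary Estimation in Low-Contrast Binary Images

Claude

*Autonomous unpublished manuscript*

Carlstein and Krishnamoorthy estimate a Lipschitz boundary on an $n\times n$ grid by maximizing a two-sample statistic over all grid curves with slope at most $c$. We determine how the risk depends on $c$ when the observations are binary, with success probabilities $(1\pm\Delta)/2$, where $\Delta=n^{-\beta}$ and $0<\beta<1$. The true boundary has a fixed Lipschitz constant $c_0$ and stays in the middle third of the image. For integers $c$ between $2c_0$ and any fixed power of $\log n$, the worst-case expected misclassified area is, up to powers of $\log\log n$,
$$\frac1{n\Delta}\left\{\frac{(\log n)^{3/4}}{c^{3/2}}+\frac{c^{1/2}}{(\log n)^{1/4}}\right\}.$$
The minimax risk has order $1/(n\Delta)$. Thus every fixed $c\ge 2c_0$, including the original choice, loses a factor $(\log n)^{3/4}$, whichever mean-dominant norm is used. The loss is removed, up to powers of $\log\log n$, by *enlarging* the candidate family until $c$ has order $\sqrt{\log n}$. The same results hold for maximum likelihood over these candidates. The explanation is that fitting the noise at fine scales creates a roughness penalty at coarse scales, and $c$ sets the strength of that penalty.

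KEY WORDS: Empirical risk minimization; Grid; Lipschitz boundary; Lower bound; Minimax rate; Overfitting; White noise.

## 1. INTRODUCTION

### 1.1 The Statistical Problem

Independent observations $X_i$ are taken on the grid $I:=\{1/n,\dots,n/n\}^2$. They have distribution $F$ above an unknown curve $\Theta$, and distribution $G$ on or below it. Carlstein and Krishnamoorthy (1992), hereafter CK, estimate $\Theta$ by the candidate curve that best separates the data into two dissimilar samples.

For a curve with Lipschitz constant $c_0$, CK use candidates with Lipschitz constant $c=3c_0+1$ (their Example 2c). In their data analysis they chose the constant by eye, and reported that small values suppressed real features while large values produced a jagged curve.

We quantify both effects for faint binary images, with upper and lower bounds that match up to powers of $\log\log n$. The two effects balance when $c$ has order $\sqrt{\log n}$, although $c_0$ is fixed. Error bounds that increase with the cardinality or entropy of the candidate family cannot reveal this.

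### 1.2 Distributional Assumptions

We take $F$ and $G$ to be Bernoulli distributions with means $(1-\Delta)/2$ and $(1+\Delta)/2$. The *contrast* is $\Delta=n^{-\beta}$, for a fixed $\beta\in(0,1)$. This is the binary image model in Section 2.2 of CK, in a regime where many pixels must be pooled to locate the boundary. The theorems of CK concern fixed $F$ and $G$; ours concern this regime only.

### 1.3 Boundaries

Fix $c_0>0$. Let $\mathcal L$ consist of the graphs of $c_0$-Lipschitz functions $y_\Theta:[0,1]\to[1/3,2/3]$.

The family $\mathcal T(c)$ consists of the graphs of $c$-Lipschitz functions that take values in $\{1/n,\dots,(n-1)/n\}$ at $0,1/n,\dots,1$ and are linear in between. It depends only on the integer part of $c$. We therefore assume that $c$ is an integer, and that for some fixed $A>0$,
$$2c_0\le c\le(\log n)^A. \tag{1}$$
This includes the family used by CK. The regions above a curve $T$, and on or below it, are denoted $\bar T$ and $\underline T$.

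### 1.4 Outline of the Article

Section 2 introduces the two boundaries behind the lower bounds. Section 3 describes the estimator, the idea of the analysis, and earlier work. Section 4 states the results, and Section 5 applies them. The Appendix contains the proofs.

## 2. EXAMPLES

*Example 1. A Horizontal Boundary.* Let $y_\Theta\equiv\lfloor n/2\rfloor/n$. This curve belongs to every $\mathcal T(c)$ and has no features to lose. The error at this boundary measures how far the estimate wanders in pursuit of noise.

*Example 2. A Sawtooth.* Divide $[0,1]$ into intervals of comparable length. Start $y_\Theta$ at $1/2$, and give it slope $c_0$ or $-c_0$ on each interval, choosing the positive slope when it starts the interval at or below $1/2$. The error at this boundary measures the tendency of the estimate to flatten real features.

## 3. THE BOUNDARY ESTIMATOR

### 3.1 Definition

For a candidate $T$, let $d_i^T$ be the absolute difference at $X_i$ between the empirical distribution functions of the samples in $\bar T$ and $\underline T$. The CK estimator $\hat\Theta_c$ is any maximizer over $\mathcal T(c)$ of
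$$D(T):=n^{-4}\,|\bar T|\,|\underline T|\;S(d_i^T:i\in I).$$
Here $|\cdot|$ counts nodes, and $S$ is a mean-dominant norm, such as the maximum, the root mean square, or the arithmetic mean. We need only that $S$ is positively homogeneous and is at least the arithmetic mean.

Put $Y_i:=2X_i-1$, and let $\bar Y$ be the average of the $Y_i$. For binary data, $d_i^T$ is $\mathbf I\{X_i=0\}$ times the absolute difference of the two sample means. Hence
$$D(T)=\frac{S(\mathbf I\{X_i=0\}:i\in I)}{2n^2}\,\Big|\sum_{i\in\underline T}(Y_i-\bar Y)\Big|. \tag{2}$$
All the norms therefore give the same estimator. The maximum likelihood estimator over $\mathcal T(c)$, for known $F$ and $G$, maximizes $\sum_{i\in\underline T}Y_i$ instead.

### 3.2 The Basic Idea

The following account is heuristic. Write
$$M:=\log n,\qquad B(c):=c^{-3/2}M^{3/4},\qquad J(c):=c^{1/2}M^{-1/4}.$$
A candidate that follows a line of slope $s$ can collect noise by making small detours on about $M$ scales. Its gain per column has order
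$$c^{1/2}M^{3/4}\sqrt{1-s^2/c^2}.$$
The gain is largest at $s=0$, and expanding the square root produces a penalty of order $B(c)s^2$. A vertical error of $k$ rows costs about $\Delta k$ per column. So the estimate flattens teeth of height up to about $B(c)/\Delta$ rows.

Doubling the size of the permitted detours adds one scale. This increases the gain by about its derivative in $M$, which has order $J(c)$. So the estimate also wanders by about $J(c)/\Delta$ rows. The two errors are equal when $c=\sqrt M$.

At that value of $c$, the terms that determine the risk are smaller than the total gain by a factor $M$. The proof must therefore compare the gains along different slopes with relative error close to $1/M$.

### 3.3 Related Work

Ferger (2004) continued the study of nonparametric boundary estimators through set-indexed empirical processes. The minimax theory of boundary estimation was developed by Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). Proposition 1 below is a standard calculation of their kind, included as a benchmark.

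Han (2021) proved optimal rates for least squares over a full class of sets, with random design and fixed contrast. His theorems include the binary model, but exclude entropy exponent 1, which is the exponent of planar Lipschitz boundaries.

Suboptimality of minimum contrast and least squares estimators is known in other models; see Birgé and Massart (1993), Chatterjee (2014), Kur, Rakhlin, and Guntuboyina (2020), and the preprint "Risk and Bias" (2026). Al-Ghattas (2026) showed that least squares under nested convex constraints can have smaller risk with the larger constraint set. Here such a reversal changes the worst-case rate of a standard nonparametric estimator, and nearly restores the minimax rate. We know of no earlier determination of this dependence on $c$.

The factor $(\log n)^{3/4}$ comes from Leighton and Shor (1989). Our lower bound in Lemma 4 is a variant of the multiscale construction associated with their work and with Ding and Wirth (2023). The closest probabilistic results are those of Otto, Palmieri, and Wagner (2025) and Cheng, Otto, and Palmieri (2026), who weigh white noise against Dirichlet energy and perimeter, respectively. The latter paper has a recursion of the same form as that in Lemma 4, and fluctuation bounds on the scale $(\log n)^{-1/4}$. We work with a hard slope constraint, for which slopes can be compared through the area-preserving symmetry familiar from longest increasing subsequences (Hammersley 1972).

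## 4. THEORETICAL PROPERTIES OF THE BOUNDARY ESTIMATOR

### 4.1 Risk and Its Benchmark

We use the pseudometric of CK,
$$\partial(T,\Theta):=\min\{\lambda(\bar T\circ\bar\Theta),\lambda(\underline T\circ\bar\Theta)\},$$
where $\lambda$ is area and $\circ$ is symmetric difference. Define
$$R_n(c):=\sup_{\Theta\in\mathcal L}\mathbf E\,\partial(\hat\Theta_c,\Theta),\qquad r_n:=\frac1{n\Delta},\qquad \Lambda:=\log\log n.$$
All statements in this section assume the model of Sections 1.2 and 1.3, including (1), and hold for sufficiently large $n$. The positive constants $b$ and $C$, and the threshold for $n$, depend only on $\beta$, $c_0$, and $A$.

**Proposition 1.** The minimax risk over $\mathcal L$, with $F$ and $G$ known, lies between $br_n$ and $Cr_n$.

### 4.2 Asymptotic Results

**Theorem 1** (Upper bound).
$$R_n(c)\le C\Lambda^9\,r_n\{B(c)+J(c)\}.$$

**Theorem 2** (Lower bound from flattening). If $c\le\sqrt M/\Lambda^5$, there is a sawtooth $\Theta\in\mathcal L$, depending on $n$ and $c$, such that
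$$\mathbf E\,\partial(\hat\Theta_c,\Theta)\ge b\,r_nB(c).$$

**Theorem 3** (Lower bound from wandering). For the horizontal boundary of Example 1,
$$\mathbf E\,\partial(\hat\Theta_c,\Theta)\ge\Lambda^{-11}r_nJ(c).$$

If the condition of Theorem 2 fails, then $B(c)\le\Lambda^{10}J(c)$. The three theorems therefore cover the whole range (1).

**Corollary.** Uniformly over (1),
$$\Lambda^{-C}\le\frac{R_n(c)}{r_n\{B(c)+J(c)\}}\le\Lambda^{C}.$$

The theorems and the corollary also hold for the maximum likelihood estimator over $\mathcal T(c)$.

## 5. EXAMPLES REVISITED

If $c=(\log n)^{\alpha+o(1)}$ with $\alpha\ge0$, the corollary gives
$$R_n(c)=r_n(\log n)^{\max\{3/4-3\alpha/2,\ \alpha/2-1/4\}+o(1)}.$$
The exponent vanishes only at $\alpha=1/2$.

*Example 1. A Horizontal Boundary.* For $\alpha\ge1/2$, this simplest boundary already attains the worst-case risk, up to powers of $\Lambda$. The choice $c\approx\log n$, for instance, loses a factor $(\log n)^{1/4+o(1)}$.

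*Example 2. A Sawtooth.* For $\alpha<1/2$, a sawtooth attains the worst case in the same sense. With the CK choice of $c$, its teeth have height and width of order at least $r_n(\log n)^{3/4}$, and the risk is of the order of their height. A minimax estimator resolves these teeth with vanishing relative error. So does $\hat\Theta_c$ with $c\approx\sqrt{\log n}$.

These conclusions are asymptotic. The powers of $\Lambda$ have not been optimized, and we do not know whether they can be removed.

## APPENDIX: PROOFS

Throughout, $n$ is large, $\|\cdot\|$ is the supremum norm, and $\operatorname{osc}$ is the maximum minus the minimum. Constants may change from line to line, and are uniform in $c$ and $\Theta$.

We use the inequalities of Hoeffding, Bernstein, Efron–Stein, and Pinsker, Dudley's entropy bound, and Gaussian concentration (Boucheron, Lugosi, and Massart 2013). The last says that a finite supremum of jointly Gaussian variables with variances at most $a$ deviates from its mean by more than $t$, in a given direction, with probability at most $e^{-t^2/2a}$.

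### A.1 Reduction to a Path Problem

Multiply horizontal coordinates by $n$ and vertical coordinates by $n/c$. Put
$$\varepsilon:=c_0/c\le1/2,\qquad \sigma^2:=1-\Delta^2,\qquad \mu:=\Delta\sqrt c/\sigma.$$
The true boundary becomes an $\varepsilon$-Lipschitz function $f:[0,n]\to[n/3c,2n/3c]$.

The *lattice* is $\{0,\dots,n\}\times\{1/c,\dots,(n-1)/c\}$. A *path* is a 1-Lipschitz function on an interval with integer endpoints that passes through lattice points at the integers and is linear in between. The candidates are the paths on $[0,n]$. Let $\hat h$ be the estimate.

In the original coordinates, the area between a candidate and $\Theta$ is at most $2/3$. Hence $\partial$ lies between half that area and that area, and
$$b\sqrt c\,r_n\mathcal E\le\mathbf E\,\partial(\hat\Theta_c,\Theta)\le\sqrt c\,r_n\mathcal E,\qquad \mathcal E:=\frac\mu n\,\mathbf E\int_0^n|\hat h-f|. \tag{3}$$

For a function $g$ on $[x_0,x_1]$, with $x_0,x_1$ integers, define
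$$\Xi(g):=\frac1{\sigma\sqrt c}\sum(Y_i-\mathbf EY_i),$$
summing over the nodes $i=(x,y)$ with $x_0<x\le x_1$ and $y\le g(x)$. Define $Q(g)$ and $Q_0(g)$ in the same way, with summands $Y_i-\bar Y$ and $Y_i$, respectively. Over an interval of length $L$, the number of nodes between two 1-Lipschitz functions $g,g'$ in the image is $c\{\int|g-g'|+O(L)\}$.

A *chord* is a segment with slope in $[-1,1]$. If it has run $t$ and rise $r$, put
$$\tau:=\sqrt{(t+r)(t-r)}.$$
If consecutive chords $e_j$ join the endpoints of $e$, then $\sum\tau(e_j)\le\tau(e)$ by the Cauchy–Schwarz inequality.

**Lemma 1.** Let $e$ be a chord between lattice points with run $t\ge2$, and let $z\ge C\log(ct)$. With probability at least $1-e^{-z}$, every path $h$ with the endpoints of $e$ satisfies
$$|\Xi(h)-\Xi(e)|\le C\tau(e)\sqrt z\,\log t.$$

*Proof.* Two 1-Lipschitz functions with the endpoints of $e$ differ by at most $t-|r|$. Because $c(t-|r|)$ is an integer, at most $ct(t-|r|)\le c\tau(e)^2$ nodes lie between them.

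Recover $h$ from $e$ by $\lceil\log_2t\rceil$ rounds of bisection at integer points. Each step replaces a chord $e'$ by two chords, and is specified by one of at most $(Cct^2)^3$ triples of lattice points. By the node count for $e'$ and Hoeffding's inequality, the step changes $\Xi$ by more than $C\tau(e')\sqrt z$ with probability at most $2e^{-2z}$. Take a union bound over the triples, and use $\sum\tau(e')\le\tau(e)$ in each round. ∎

**Lemma 2.** With probability at least $1-n^{-9}$, we have $|\bar Y|\le\Delta/2$ and $\hat h$ maximizes $Q$ over the candidates.

*Proof.* Since $|\mathbf E\bar Y|\le\Delta(1/3+2/n)$, the first assertion follows from Hoeffding's inequality. On that event the first factor in (2) is positive, so $\hat h$ maximizes $|Q|$.

Apply Lemma 1 with $t=n$ and $z=CM$ to all pairs of endpoints. Apply Hoeffding's inequality to the chords themselves, to $f$, and to the constant $n/c$. With the required probability, $|\Xi|\le nM^2$ for all these functions and all candidates.

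The $Y_i-\bar Y$ sum to zero. Thus $\sigma\sqrt c\,\{Q(f)+Q(h)\}$ is their sum below both curves minus their sum above both. For each candidate $h$, at least $n^2/4$ nodes are of these two kinds, so
$$Q(f)+Q(h)\ge\mu n^2/8c-3nM^2>0.$$
Rounding $f$ down to the lattice gives a candidate with value $Q(f)$. Hence no candidate with $Q(h)<0$ can maximize $|Q|$. ∎

On this event, each node between $g$ and $f$ contributes an amount in $[\mu/2c,3\mu/2c]$ to
$$\{\Xi(g)-\Xi(f)\}-\{Q(g)-Q(f)\},$$
and other nodes contribute nothing. Therefore every candidate $g$ satisfies
$$\Xi(\hat h)-\frac\mu2\int|\hat h-f|\ \ge\ \Xi(g)-\frac{3\mu}2\int|g-f|-C\mu n. \tag{4}$$
The exceptional event contributes $o(1)$ when we take expectations in (4). For maximum likelihood, replace $\bar Y$ by 0 in the definition of $Q$. Then $\hat h$ maximizes $Q$ by definition, and the rest of the proof is unchanged.

### A.2 A White Noise Problem

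Let $W$ be white noise on the plane. A *polygon* $\gamma$ is any piecewise linear 1-Lipschitz function on a compact interval. Let $\kappa(\gamma)$ be its number of corners, and let $W(\gamma)$ be the signed noise between its graph and the horizontal axis. For a chord $e$ and $\theta>0$, define
$$Z_\theta(e):=\sup_\gamma\{W(\gamma)-W(e)-\theta\kappa(\gamma)\}\ge0,$$
where $\gamma$ ranges over polygons with the endpoints of $e$. Let $e_0$ join $(0,0)$ to $(1,0)$, and put
$$v(t):=\mathbf EZ_{1/t}(e_0).$$
The function $v$ is nondecreasing.

To see that $v$ is finite, consider polygons over $e_0$ with at most $k$ corners. Rounding the coordinates $x\pm y$ of the corners down to multiples of $\eta$ changes the region by area $O(\eta)$, and leaves at most $(2/\eta)^{2k}$ polygons. Dudley's bound gives a continuous version of $W$ on this family, with expected supremum at most $C\sqrt k$. Gaussian concentration and a sum over $k$ then give $v(t)\le Ct$ for $t\ge1$. By continuity, suprema can be taken over countable families, and near-maximizers can be chosen measurably.

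Suppose $e$ has run $t$, rise $r$, and $\tau>0$. The linear map that multiplies $x+y$ by $t+r$ and $x-y$ by $t-r$ sends $e_0$ to a translate of $e$. It preserves the family of polygons and multiplies areas by $\tau^2$. Hence
$$\mathbf EZ_\theta(e)=\tau\,v(\tau/\theta). \tag{5}$$
If $\tau=0$, then $Z_\theta(e)=0$.

**Lemma 3.** Let $V\ge2$ and $u:=V^{-1/3}$. Suppose that $v(L/2\theta)\le V$ and $\theta\le uL$. There is a random variable $\Gamma\ge0$, with $\mathbf E\Gamma\le C\log V$, such that every polygon on $[0,L]$ satisfies
$$W(\gamma)-\theta\kappa(\gamma)\le VL-\frac{V(\operatorname{osc}\gamma)^2}{2L}+\frac{\|\gamma\|}u+\Gamma uL.$$

*Proof.* By scaling, take $L=1$. Put $\rho:=V^{-4}$, and tile the plane by the lines $x\pm y\in\rho\mathbf Z$.

Let $a=2^ku^2$ with $k\ge0$ an integer, and let $U,U'$ be tiles. Consider the polygons that are defined on a subinterval of $[0,1]$ of length at most $1/4$, are bounded in modulus by $a$, start in $U$, and end in $U'$. When this family is nonempty, let $H(a,U,U')$ be the supremum of $W-\theta\kappa$ over it. For each $k$ there are at most $C4^kV^{16}$ such families.

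Let $e^*$ join the leftmost point of $U$ to the rightmost point of $U'$. Its run is at most $1/4+2\rho\le1/2$. Each polygon in the family extends to one with the endpoints of $e^*$ by adding two segments. The region between an added segment and the axis is confined to a fixed rectangle of area $O(\rho a)$. By scaling and Dudley's bound, the expected supremum of the absolute value of its noise is at most $C\sqrt{\rho a}$. Since $\mathbf EW(e^*)=0$, (5) gives
$$\mathbf EH\le V\tau(e^*)+2\theta+C\sqrt{\rho a}\le V\tau(e^*)+\frac a{24u}+Cu.$$

The variables defining $H$ have variance at most $a$, so for $t\ge0$,
$$\mathbf P\Big\{H-\mathbf EH>\frac a{24u}+tu\Big\}\le\exp\Big(-\frac{2^k}{1152}-\frac t{24}\Big).$$
Summing over all the families yields $\Gamma_0\ge0$ with $\mathbf E\Gamma_0\le C\log V$ such that, simultaneously,
$$H(a,U,U')\le V\tau(e^*)+\frac a{12u}+\Gamma_0u. \tag{6}$$

Given $\gamma$, take the smallest $a\ge\|\gamma\|$ of the stated form, so that $a\le2\|\gamma\|+u^2$. Cut $\gamma$ at $1/4$, $1/2$, $3/4$, a maximum point, and a minimum point. This gives at most six pieces, with runs $t_j$ and rises $r_j$. For each piece,
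$$\tau(e_j^*)\le\sqrt{t_j^2-r_j^2}+C\sqrt\rho\le t_j-\frac{r_j^2}{2t_j}+CV^{-2}.$$
Also $\sum t_j=1$ and $\sum r_j^2/t_j\ge(\sum|r_j|)^2\ge(\operatorname{osc}\gamma)^2$. Adding (6) over the pieces proves the lemma. ∎

If $\gamma$ has the endpoints of $e_0$, then $\|\gamma\|/u\le V(\operatorname{osc}\gamma)^2/4+u$. Thus, whenever $v(t/2)\le V$ and $1/t\le u$, all such polygons satisfy
$$W(\gamma)-\kappa(\gamma)/t+V(\operatorname{osc}\gamma)^2/4\le V+(\Gamma+1)u. \tag{7}$$

**Lemma 4.** For large $t$,
$$b(\log t)^{3/4}\le v(t)\le C(\log t\,\log\log t)^{3/4},\qquad v(2t)-v(t)\le Cv(t)^{-1/3}\log v(t).$$

*Proof.* Put $k:=\lfloor\log_8t\rfloor$ and $s:=(32k)^{-1/2}$. Starting from $\gamma_0=0$, we construct polygons $\gamma_j$, $j\le k$, that are linear on each interval of the regular partition of mesh $8^{-j}$.

Call such an interval *active* if $|\gamma_j'|\le1/2$ there. On each active interval, add or subtract a symmetric tent of height $s8^{-j}$. The two choices enclose a rhombus $P$ of area $s8^{-2j}$. Let $P'$ be $P$ shrunk by the factor $1/2$ about its center, and add the tent exactly when $W(P')>0$. This defines $\gamma_{j+1}$.

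Slopes never exceed $1/2+2s\le1$ in modulus. Each stage increases $\int(\gamma_j')^2$ by at most $4s^2$, so this integral stays at most $1/8$. The active intervals therefore have total length at least $1/2$ at every stage.

A test region $P'$ at stage $j$ is at vertical distance at least $s8^{-j}/2$ from $\gamma_{j+1}$. All later rhombi lie within $s8^{-j}/7$ of $\gamma_{j+1}$. Hence each $P$ is disjoint from the earlier test regions, and the noise in $P$ is still white noise given the earlier decisions. The conditional expected gain on an active interval is
$$\tfrac12\mathbf E|W(P')|\ge b\sqrt s\,8^{-j}.$$
Thus $\mathbf EW(\gamma_k)\ge bk^{3/4}$. Since $\kappa(\gamma_k)\le8^k\le t$, the lower bound follows.

For the increment, apply (7) with $2t$ in place of $t$ and $V=v(t)$. The condition $1/2t\le u$ holds because $v(t)\le Ct$. The increments are consequently bounded, so $v(t)\le C\log t$. It follows that $v(2t)^{4/3}-v(t)^{4/3}\le C\log\log t$, and summation gives the upper bound. ∎

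From now on, fix
$$V:=v(e^{\Lambda^6}/\mu),\qquad u:=V^{-1/3}.$$
Because $\log(1/\mu)\sim\beta M$, Lemma 4 gives
$$bM^{3/4}\le V\le C(M\Lambda)^{3/4}. \tag{8}$$
Summing $O(\Lambda^6)$ increments, each of size $O(\Lambda u)$, also gives
$$V-\Lambda^8u\le v(t)\le V\qquad\text{whenever }|\log(\mu t)|\le\Lambda^6. \tag{9}$$

### A.3 Transfer to the Grid

Put $m:=\lceil M^6\rceil$. Call an integer $L$ *admissible* if $|\log(\mu L)|\le\Lambda^2$. Then $L=n^{\beta+o(1)}$, so $L$ exceeds every fixed power of $M$ and is $o(n/c)$. We divide any interval of admissible length into *short intervals*, with integer endpoints and lengths in $[m,2m]$.

We use the following case of a theorem of Sakhanenko (1984). Independent variables $\xi_1,\dots,\xi_n$ with mean 0, variance 1, and $|\xi_j|\le3$ can be coupled with independent standard normal variables $\xi'_j$ so that, for an absolute $b>0$,
$$\mathbf E\exp\Big\{b\max_{k\le n}\Big|\sum_{j\le k}(\xi_j-\xi_j')\Big|\Big\}\le1+n.$$

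**Lemma 5.** The data can be coupled with a white noise $W$ so that the pairs (data in column $x$, noise in $(x-1,x]\times\mathbf R$) are independent over $x$, and the following hold with probability at least $1-n^{-9}$:

(a) $|\Xi(e)-W(e)|\le m/M$ for every chord between lattice points with run at most $2m$.

(b) Every triangle $P\subset[0,n]^2$ satisfies $|W(P)|\le M\sqrt{1+\lambda(P)}$.

*Proof.* Apply the cited coupling separately in each column to the variables $(Y_i-\mathbf EY_i)/\sigma$. Assign mass $\xi_k'/\sqrt c$ to the cell $(x-1,x]\times((k-1)/c,k/c]$, and extend to white noise with independent randomness.

The contributions of the columns to $\Xi(e)-W(e)$ are independent and centered. Each is a coupling error plus a normal variable of variance at most 2, and so has subexponential norm at most $CM$. By Bernstein's inequality, (a) fails for a given chord with probability at most $2e^{-bM^2}$. There are only polynomially many chords.

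For (b), use a union bound for the polynomially many triangles with vertices in $n^{-2}\mathbf Z^2$. Rounding vertices to this net changes a triangle by area $O(1/n)$. By Dudley's bound and Gaussian concentration, all the resulting changes in $W$ are at most 1, except with probability $n^Ce^{-bn}$. ∎

The next two lemmas have the same leading term $VL$. Its cancellation is what makes the risk bounds possible.

**Lemma 6.** Fix an interval with integer endpoints and admissible length $L$, and a lattice height $y$. There is $\Gamma\ge0$ with $\mathbf E\Gamma\le C\Lambda$ such that every path $h$ on the interval satisfies
$$\Xi(h)-\Xi(y)\le VL-\frac{V(\operatorname{osc}h)^2}{4L}+\frac{\|h-y\|}u+\Gamma uL.$$

*Proof.* Put $\theta:=e^{-\Lambda^5}$. Call a chord $e$ between lattice points over a short interval *good* if
$$\Xi(h)-\Xi(e)\le Z_\theta(e)$$
for all paths $h$ with its endpoints, and *bad* otherwise.

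If $\tau(e)=0$, then $e$ is good. Otherwise $\tau\ge c^{-1/2}$, so (5) and Lemma 4 give $\mathbf EZ_\theta(e)\ge\Lambda^3\tau$. The variables defining $Z_\theta(e)$ have variance at most $\tau^2$. Also, Lemma 1 with $z=\Lambda^2$ bounds the left side by $C\Lambda^2\tau$, except with probability $e^{-\Lambda^2}$. Gaussian concentration now shows that
$$\mathbf P\{e\text{ is bad}\}\le2e^{-\Lambda^2}.$$

Each path determines one chord over each short interval. Let $N^*$ be the largest number of bad chords determined by one path. To bound it, group the short intervals consecutively, $K:=\lceil cmM\rceil$ at a time, and put $w:=2mK$. If a path starts a group at height in $[iw,(i+1)w)$, it stays in the band $[(i-1)w,(i+2)w]$ throughout that group. The index $i$ changes by at most 1 between groups. Hence there are at most $n3^{L/(mK)+1}$ possible sequences of bands.

For a fixed sequence, let $N$ count the short intervals that have some bad chord in their band. These events are independent, and each has probability at most $2(4cw)^2e^{-\Lambda^2}\le1/K$. Thus $\mathbf Ee^N\le e^{2L/(mK)}$. Summing over sequences and using Jensen's inequality gives
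$$\mathbf EN^*\le CL/(mK).$$
By the node count in Lemma 1, we always have $\Xi(h)-\Xi(e)\le Ccm^2$ on a short interval. The total excess from bad chords is therefore at most $Ccm^2N^*$, whose mean is at most $CL/M$.

On the event of Lemma 5, summing over the chords of $h$ gives
$$\Xi(h)-\Xi(y)\le\sum_e\{W(e)+Z_\theta(e)\}-W(y)+2L/M+Ccm^2N^*.$$
The sum is at most $\theta L/m+\sup\{W(\gamma)-\theta\kappa(\gamma)\}$, where $\gamma$ ranges over polygons that agree with $h$ at the division points. For these polygons,
$$\|\gamma-h\|\le2m,\qquad(\operatorname{osc}\gamma)^2\ge(\operatorname{osc}h)^2/2-16m^2.$$
Apply Lemma 3 with the axis moved to height $y$; its hypothesis on $v$ follows from (9). The additional deterministic errors are $O(Vm^2/L+m/u+L/M)=O(uL)$, and $Ccm^2N^*$ is absorbed in $\Gamma uL$. Off the event of Lemma 5, take $\Gamma=3n^2$. ∎

**Lemma 7.** Let $e$ join lattice points with heights in $[n/4c,3n/4c]$. Suppose that its run $L$ is admissible and its slope satisfies $|s|\le3/4$. There is a random path $g$ with the same endpoints, determined by $W$ in the vertical strip over $e$, such that
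$$\mathbf E\,\Xi(g)\ge VL(1-s^2)-\Lambda^9uL,\qquad\mathbf E\|g-e\|\le\Lambda^9u^2L.$$

*Proof.* Put $\theta:=2mM$ and $t:=\tau(e)/\theta$, so that (9) applies. Choose a polygon whose value is within $u$ of $Z_{1/t}(e_0)$. By (7) and (9), its expected squared oscillation is at most $C\Lambda^8u/V=C\Lambda^8u^4$.

Transport this choice to $e$ by the map used for (5). Vertical distances from the chord are multiplied by $\tau^2/L\le L$. Since $\tau\ge L(1-s^2)$, we obtain a polygon $\gamma$ with
$$\mathbf E\{W(\gamma)-\theta\kappa(\gamma)\}\ge VL(1-s^2)-2\Lambda^8uL,\qquad\mathbf E\|\gamma-e\|\le C\Lambda^4u^2L.$$
It stays inside the image because $L=o(n/c)$. We turn it into a path in three steps, and bound their effects on the event of Lemma 5.

First, treat the division points as vertices, and delete the corners inside the short intervals one at a time. Each deletion changes the region by a triangle of area at most $2m^2$. It therefore changes $W$ by at most $\theta$.

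Second, round the heights at the division points down to multiples of $1/c$. This preserves the Lipschitz bound, because $c$ is an integer. On each short interval the region changes by two triangles of area at most $m$, so $W$ changes by at most $m/M$. Replacing $W$ by $\Xi$ costs at most another $m/M$ per short interval.

Third, round the heights down at all the integers and interpolate. This leaves $\Xi$ unchanged and produces a path $g$.

We always have $\|g-\gamma\|\le2m+2$, and on the event of Lemma 5,
$$\Xi(g)\ge W(\gamma)-\theta\kappa(\gamma)-2L/M.$$
The complementary event costs $o(1)$ in expectation, by the Cauchy–Schwarz inequality. Indeed, $|\Xi(g)|\le3n^2$, and $W(\gamma)-\theta\kappa(\gamma)\le|W(e)|+Z_\theta(e)$, whose $L^2$ norm is at most $n^2$. ∎

### A.4 Proof of Theorems 1 and 2

Put $L:=\lceil4/(u\mu)\rceil$. Divide $[0,n]$ into *blocks* with integer lengths $L_j\in[L,2L]$; these lengths are admissible. Let $\omega_j$ be the oscillation of $\hat h$ on block $j$.

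**Lemma 8.** Let $f_0:[0,n]\to[n/3c,2n/3c]$ be $\varepsilon_0$-Lipschitz, with $0\le\varepsilon_0\le\varepsilon$. Then
$$\mathcal E+\frac Vn\,\mathbf E\sum_j\frac{\omega_j^2}{L_j}\le C\Big\{\Lambda^9u+\frac\varepsilon u+\varepsilon_0^2V+\mu\|f-f_0\|\Big\}.$$

*Proof.* Let $y_j$ be the value of $f$ at the left end of block $j$, rounded down to a lattice height. On that block,
$$\|\hat h-y_j\|\le\frac1{L_j}\int|\hat h-f|+\omega_j+\varepsilon L_j+1.$$
We also have
$$\frac1{uL_j}\le\frac\mu4,\qquad\frac{\omega_j}u\le\frac{V\omega_j^2}{8L_j}+2uL_j,\qquad\mathbf E\,\Xi(y_j)=0.$$
Summing Lemma 6 over the blocks therefore gives
$$\frac1n\mathbf E\,\Xi(\hat h)\le V-\frac V{8n}\mathbf E\sum_j\frac{\omega_j^2}{L_j}+\frac{\mathcal E}4+\frac\varepsilon u+C\Lambda u. \tag{10}$$

Next round $f_0$ down to the lattice at the block endpoints. The resulting chords have slopes at most $\varepsilon_0+1/L$ in modulus. Joining the paths supplied by Lemma 7 gives a candidate $g$ with
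$$\frac1n\mathbf E\,\Xi(g)\ge V-2\varepsilon_0^2V-2\Lambda^9u,\qquad\frac\mu n\mathbf E\int|g-f_0|\le C\Big(\Lambda^9u+\frac{\varepsilon_0}u\Big). \tag{11}$$
Insert (10) and (11) into the expectation of (4). The leading terms $V$ cancel, and the lemma follows. ∎

*Proof of Theorem 1.* Take $f_0=f$ and $\varepsilon_0=\varepsilon$. Since $\varepsilon/u\le u+\varepsilon^2V$, Lemma 8 gives $\mathcal E\le C(\Lambda^9u+\varepsilon^2V)$. Now use (3) and (8). ∎

*Proof of Theorem 2.* The hypothesis and (8) imply $\varepsilon/u^2\ge b\Lambda^5$. Consequently,
$$\Lambda^9u+\varepsilon/u=o(\varepsilon^2V).$$
Let $\eta>0$ be a small constant, and put $k:=\lfloor\eta\varepsilon/u^2\rfloor$. Then $k\to\infty$ and $kL=o(n/c)$.

Group the blocks into stretches of between $k$ and $2k$ consecutive blocks. Let $f$ be the sawtooth of Example 2 on these stretches, and let $f_0\equiv n/2c$. Then $\|f-f_0\|\le4\varepsilon kL$. Thus the boundary belongs to $\mathcal L$, and $\mu\|f-f_0\|\le C\eta\varepsilon^2V$.

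For sufficiently small $\eta$, Lemma 8 with $\varepsilon_0=0$ gives $\mathbf E\sum\omega_j^2/L_j\le n\varepsilon^2/16$. By the Cauchy–Schwarz inequality,
$$\mathbf E\sum_j\omega_j\le n\varepsilon/4.$$

Consider a stretch of length $\ell\ge kL$, and let $\omega$ be the sum of its $\omega_j$. On this stretch $\hat h$ is within $\omega/2$ of a constant, whereas the $L^1$ distance from $f$ to any constant is at least $\varepsilon\ell^2/4$. Hence, over the stretch,
$$\int|\hat h-f|\ge\ell\,(\varepsilon\ell/4-\omega/2)_+\ge kL\,(\varepsilon\ell/4-\omega/2).$$
Summing and taking expectations yields $\mathcal E\ge\mu kL\varepsilon/8\ge b\varepsilon^2V$. Apply (3) and (8). ∎

### A.5 Proof of Theorem 3

Measure heights from the horizontal boundary, so that $f=0$. For a small constant $\eta>0$, put
$$a:=\Big\lfloor\frac u{\mu\Lambda^{10}}\Big\rfloor,\qquad\ell:=\Big\lceil\frac a{u^2}\Big\rceil,\qquad L:=\Big\lfloor\frac\eta{\mu^2a}\Big\rfloor,\qquad\zeta:=\sqrt{aL}.$$
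All three of $a,\ell,L$ are $n^{\beta+o(1)}$, and $\ell$ is admissible. Moreover,
$$\mu\zeta\le\sqrt\eta,\qquad\Lambda^9u\ell=o(\zeta). \tag{12}$$

Fix integers $x_0<x_1<x_2<x_3$ in $[1,n]$ with successive gaps $\ell,L,\ell$. Let $\mathcal H(y)$ be the set of paths $h$ on $[x_1,x_2]$ such that
$$\int_{x_1}^{x_2}|h-y|\le\eta aL,\qquad|h(x_1)-y|\le a,\qquad|h(x_2)-y|\le a.$$
Call $\hat h$ *narrow* if its restriction belongs to $\mathcal H(0)$ and $|\hat h(x_0)|,|\hat h(x_3)|\le a$.

**Lemma 9.** If $\eta$ is sufficiently small, then $\mathbf P\{\hat h\text{ is narrow}\}\le3/4$.

*Proof.* We show that, with probability at least $1/4$, every narrow candidate can be improved by a detour.

*The middle interval.* Define
$$\Psi(y):=\max_{h\in\mathcal H(y)}\{Q_0(h)-Q_0(y)\}.$$
Resampling an observation can decrease $\Psi(0)$ only if its node lies between 0 and a chosen maximizer. There are at most $Cc\eta aL$ such nodes, and each decrease is at most $2/(\sigma\sqrt c)$. The Efron–Stein inequality gives $\operatorname{var}\Psi(0)\le C\eta\zeta^2$.

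If the boundary on this interval were raised to $2a$, then $\Psi(2a)$ would have the present law of $\Psi(0)$. Here we use that none of the paths involved can reach the top or bottom of the image. Raising the boundary changes the distribution at $2acL$ nodes, with total Kullback–Leibler divergence at most $C\Delta^2acL\le C\eta$. The Chebyshev and Pinsker inequalities therefore give
$$\mathbf P\{\Psi(2a)-\Psi(0)<-\zeta/10\}\le C\sqrt\eta.$$

The variable $Q_0(2a)-Q_0(0)$ has variance $2\zeta^2$ and mean $-2\mu\zeta^2\ge-2\sqrt\eta\,\zeta$. By the central limit theorem, for small $\eta$ it exceeds $\zeta/2$ with probability at least $.35$.

Let $g$ attain $\Psi(2a)$, chosen as a function of the data in the middle interval. With probability at least $.3$,
$$Q_0(g)-Q_0(h)\ge2\zeta/5\qquad\text{for all }h\in\mathcal H(0).$$
When $|\bar Y|\le\Delta/2$, replacing $Q_0$ by $Q$ changes this difference by at most $2\mu aL\le2\sqrt\eta\,\zeta$. Hence, with probability at least $.3-o(1)$,
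$$Q(g)-Q(h)\ge\zeta/4\qquad\text{for all }h\in\mathcal H(0). \tag{13}$$

*The side intervals.* Use Lemma 7 to extend $g$ to $[x_0,x_3]$, with $g(x_0)=g(x_3)=-a$. The heights $g(x_1),g(x_2)\in[a,3a]$ are independent of the data and white noise over the side intervals, so the lemma applies conditionally on them. The slopes of the two chords are at most $4u^2$ in modulus. Thus, on each side interval,
$$\mathbf E\,\Xi(g)\ge V\ell-C\Lambda^9u\ell,\qquad\mu\,\mathbf E\int|g|\le C\Lambda^9\mu a\ell\le Cu\ell.$$

Let $H$ be the maximum of $\Xi$ over paths on that interval whose outer endpoint has height $-a$. For these paths $\|h+a\|\le\operatorname{osc}h$, so Lemma 6 with $y=-a$ gives $\mathbf EH\le V\ell+C\Lambda u\ell$. The variable
$$H-\Xi(g)+\frac{3\mu}2\int|g|+C\mu\ell \tag{14}$$
is nonnegative, and by (12) its mean is $o(\zeta)$. With probability tending to 1, it is below $\zeta/10$ on both side intervals.

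*The detour.* Suppose that these bounds, (13), and the conclusions of Lemma 2 all hold, and that $\hat h$ is narrow. Define $h'$ to be $g$ on the middle interval, $\max(g,\hat h)$ on the side intervals, and $\hat h$ elsewhere. Maxima and minima of paths are taken at the integers and then interpolated. Since $g\le\hat h$ at $x_0,x_3$ and $g\ge\hat h$ at $x_1,x_2$, the function $h'$ is a candidate.

On a side interval, $\min(g,\hat h)$ has height $-a$ at the outer endpoint. Therefore
$$\Xi(h')-\Xi(\hat h)=\Xi(g)-\Xi(\min(g,\hat h))\ge\Xi(g)-H.$$
Every node between $h'$ and $f$ lies between $\hat h$ and $f$, or between $g$ and $f$. By the observation preceding (4), the loss in $Q$ on a side interval is thus at most (14). Altogether,
$$Q(h')-Q(\hat h)\ge\zeta/4-2\zeta/10>0.$$
This contradicts the maximality of $\hat h$. Hence $\hat h$ fails to be narrow with probability at least $.3-o(1)$. ∎

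Lemma 9 and Markov's inequality give
$$\frac14\le\frac1a\sum_{j=0}^3\mathbf E|\hat h(x_j)|+\frac1{\eta aL}\,\mathbf E\int_{x_1}^{x_2}|\hat h|.$$
Sum over $x_0=1,\dots,\lfloor n/2\rfloor$, and use $\sum_{x=1}^n|\hat h(x)|\le\int_0^n|\hat h|+n$. Since $a\to\infty$, we obtain $\mathbf E\int_0^n|\hat h|\ge ban$. Thus $\mathcal E\ge bu\Lambda^{-10}$, and Theorem 3 follows from (3) and (8). ∎

### A.6 Proof of Proposition 1

Return to the original coordinates. For the lower bound, put $w:=\lceil\eta/\Delta\rceil$ with $\eta$ a small constant. Along the line $y=1/2$, place $\lfloor n/w\rfloor$ disjoint tents of base $w/n$ and slopes $\pm c_0$, each either present or absent. Each tent has area $c_0w^2/4n^2$ and contains $O(w^2)$ nodes. For small $\eta$, switching one tent therefore gives Kullback–Leibler divergence at most $1/2$.

On this family, $\partial$ is the area of one tent times the Hamming distance. Assouad's lemma (Tsybakov 2009, chap. 2) and the triangle inequality for $\partial$ give risk at least $bw/n\ge b\eta r_n$.

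For the upper bound, put $w:=\lceil1/\Delta\rceil$, and divide the image into vertical strips of between $w$ and $2w$ columns. In each strip, choose the constant height that maximizes the sum of the $Y_i$ on or below it. Above the boundary,
$$\min_{t>0}\mathbf Ee^{tY_i}=\sqrt{1-\Delta^2}\le e^{-\Delta^2/2}.$$
By the maximal inequality for nonnegative supermartingales, the chosen height exceeds the top of the boundary in that strip by more than $k+1$ rows with probability at most $e^{-kw\Delta^2/2}$. The same bound holds below. The expected vertical error is thus at most $C\{w+1/(w\Delta^2)\}\le C/\Delta$ rows, and the risk is at most $Cr_n$. ∎
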